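# The Complexity of Uniform Degree Bounds in Fuzzy Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

For fuzzy $\mathcal{ALC}(\mathbf D)$ knowledge bases without weights, Straccia proposed to answer a query with the greatest $n$ such that the assertions, taken to degree $n$, entail the query to degree $n$. He stated that one bounded mixed integer program computes this number. We determine the complexity of the problem when truth degrees have unbounded precision: ($i$) with acyclic TBoxes and piecewise linear connectives and modifiers, it is PSPACE-complete for the minimum t-norm and $\mathrm{NEXP}^{\mathrm{NP}}$-complete for every other one; ($ii$) under Łukasiewicz logic with a fixed acyclic TBox, its data complexity is $\Sigma_2^p$-complete, already on paths; ($iii$) under Łukasiewicz logic with real degrees, one recursive axiom makes it $\Sigma^1_1$-complete; and ($iv$) all lower bounds hold for telling the answer $0$ from an answer close to $1$.

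## 1 INTRODUCTION

Fuzzy *Description Logics* (DLs) attach degrees of truth to statements about individuals. Their central reasoning task is the *Best Degree Bound* (BDB) problem, which asks for the largest degree to which a knowledge base entails a query. Straccia [19] approached it, for a DL with modifiers and fuzzy concrete domains, through a tableau that produces a single *bounded Mixed Integer Program* (bMIP).

The same paper observes that users may not know which weights to put on their assertions, and offers a version of the problem that needs none. All assertions and the query receive the same degree $n$, and $n$ is made as large as entailment permits. We call the result the *uniform lower bound*. According to [19], one bMIP suffices here too. The details are deferred to an extended version.

The reduction given there is incorrect (Example 1), and we show that under standard complexity assumptions it cannot be repaired. The table gives our results for Łukasiewicz logic, next to the familiar upper bounds for entailment with given weights.

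| Setting | Given weights | Uniform lower bound |
|---|---|---|
| fixed acyclic TBox and query | in coNP | $\Sigma_2^p$-complete |
| acyclic or empty TBox | in coNEXP | $\mathrm{NEXP}^{\mathrm{NP}}$-complete |
| $\mathcal{ALC}$ with general TBoxes, real degrees | in $\Pi^0_2$ | $\Sigma^1_1$-complete |

The lower bounds use one role and no modifiers or concrete domains. They hold under the promise that the answer is $0$ or exceeds $1-\varepsilon$. Hence, unless $\mathrm{EXP}^{\mathrm{NP}}=\mathrm{NEXP}^{\mathrm{NP}}$, no exponential-time algorithm with a bMIP oracle approximates the uniform lower bound within a constant below $1/2$. With modifiers, the second row holds for all connectives admitted in [19], except that the minimum t-norm gives PSPACE-completeness.

The number of truth degrees must be unbounded for these results. At a constant precision, which [19] adopts for its calculus, one can try each degree in turn. However, the first lower bound survives when the number of digits is part of the input, in unary. Also, exponentially many digits may be needed before the answer at finite precision comes anywhere near the true one (Example 2).

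Section 2 defines the problem and Section 3 proves the lower bounds. Sections 4 and 5 cover earlier work and remaining questions. The appendices contain the upper bounds and the treatment of other t-norms.

## 2 UNIFORM DEGREE BOUNDS

**Syntax.** Concepts of fuzzy $\mathcal{ALC}(\mathbf D)$ are built from $\top$, $\bot$ and concept names by $\sqcap$, $\sqcup$, $\neg$, $\exists R.C$, $\forall R.C$, modifiers, and restrictions $\exists T.D$, $\forall T.D$. Here $T$ is a concrete role and $D$ is a unary domain predicate or its negation. Some roles are *features*.

An *acyclic TBox* has axioms $A\sqsubseteq C$ and $A=C$, with at most one axiom per name $A$ and no recursion. A *general TBox* is any finite set of inclusions between concepts. An *ABox* is a finite set of unweighted assertions $a{:}C$ and $(a,b){:}R$, possibly with (in)equalities between individuals. A knowledge base is a pair $\mathcal K=\langle\mathcal T,\mathcal A\rangle$, and a *query* $\alpha$ is a concept assertion. They are *pure* if they use no modifiers, concrete roles, features or (in)equalities.

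**Semantics.** *Piecewise linear* will mean continuous with finitely many rational linear pieces. A t-norm $\otimes$ and an involutive negation $\ominus$ are *admissible* if both are piecewise linear. Disjunction and $\forall$ are the duals of conjunction and $\exists$. This is what the duality and bMIP-representability requirements of [19] amount to. Modifiers and domain predicates are piecewise linear and given by their breakpoints. The concrete domain is a compact interval with rational endpoints.

An interpretation $\mathcal I$ gives concepts and roles degrees in $[0,1]$, and
$$(\exists R.C)^{\mathcal I}(b)=\sup_{b'}R^{\mathcal I}(b,b')\otimes C^{\mathcal I}(b').$$
Each element has at most one successor of positive degree under a feature. TBox axioms hold pointwise. We drop the superscript $\mathcal I$ when it is clear. In *Łukasiewicz logic*, $\sqcap$, $\sqcup$ and $\neg$ denote $\max(0,x+y-1)$, $\min(1,x+y)$ and $1-x$.

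We use real degrees. For acyclic TBoxes, the rational degrees of [19] give the same answers (Appendix A).

**The uniform BDB problem.** Let $\langle\mathcal K,n\rangle$ require $\mathcal T$, the (in)equalities, and degree at least $n$ for each assertion of $\mathcal A$. The second alternative definition at the end of Section 2 of [19] is
$$ulb(\mathcal K,\alpha)=\sup\{n:\langle\mathcal K,n\rangle\models\langle\alpha,n\rangle\}.$$
The problem UBDB asks, given $\mathcal K$, $\alpha$ and a rational $r$, whether $ulb(\mathcal K,\alpha)>r$.

Call $n$ *refuted* if some model $\mathcal I$ of $\langle\mathcal K,n\rangle$ has $\alpha^{\mathcal I}<n$. Let $f(n)$ be the infimum of $\alpha^{\mathcal I}$ over the models of $\langle\mathcal K,n\rangle$, with $\inf\emptyset=1$. Then $f$ is monotone, and $n$ is unrefuted iff $f(n)\ge n$. By Tarski's theorem, $ulb(\mathcal K,\alpha)$ is the greatest fixed point of $f$, and so it is the largest unrefuted degree.

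**Example 1** *For $\alpha=a{:}C$, the method of [19] minimizes $x$ subject to the satisfiability of $\langle\mathcal K,x\rangle\cup\{\langle a{:}\neg C,\ominus x\rangle\}$. Let $\mathcal K$ consist of $a{:}A$ alone, and let $A'$ be another concept name. For both $C=A$ and $C=A'$, every $x\in[0,1]$ is feasible. Yet $ulb(\mathcal K,a{:}A)=1$ and $ulb(\mathcal K,a{:}A')=0$.*

## 3 REASONING WITH UNIFORM DEGREES

We work in Łukasiewicz logic until Proposition 4, and fix $\varepsilon\in(0,1)$.

A single interpretation refutes a half-open interval of degrees. We will make these intervals correspond to the accepting runs of a machine, so that the bound is $0$ exactly when the runs cover $(0,1]$. The main difficulty is that assertions of degree $n<1$ enforce equations only approximately. We therefore make the interval of a run shrink faster than the errors of the run can grow.

**Cutting machines.** A *cutting machine* is a nondeterministic automaton with two stacks that reads one letter of $\{0,1,\#\}$ per step. Fix a power of ten $B\ge10$ such that the states are integers in $[1,B]$ and the stack symbols are even integers in $[2,B-2]$. An instruction consists of:

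- a letter $\sigma$, a source state $q$ and a target state $q'$;
- for each stack, one of the operations *push $g$*, *pop $g$* and *skip*;
- a *cut* $(k,j)$, with $k\in\{10,10B\}$ and $j\in\{0,\dots,k-1\}$.

An instruction that pops must have $k=10B$. A run starts in state $q_{in}$ with empty stacks. It accepts if it is in state $q_{out}$ after the last letter.

Starting from $(0,1]$, each cut splits the current interval into $k$ equal parts and keeps part $j$. Thus the *interval of a run* with cuts $(k_1,j_1),\dots,(k_N,j_N)$ is $(\ell,\ell+w_N]$, where
$$w_i=\frac1{k_1\cdots k_i},\qquad \ell=\sum_{i=1}^N j_iw_i. \tag{1}$$

The *cell* of a word $u$ of decimal digits is $J_u=(0.u,\ 0.u+10^{-|u|}]$. Let $V$ be a nondeterministic Turing machine on pairs $(z,u)$, with $z$ binary and $u$ decimal, that accepts only if $|u|>|z|$. Its cutting machine $\mathcal M_V$ has two phases.

1. For one or more steps, it reads a letter $\sigma$, chooses a digit $j$, cuts by $(10,j)$ and pushes a symbol recording $(\sigma,j)$. The first symbol is marked as the bottom of the stack.
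2. Reading only $\#$, it simulates $V$ with polynomial overhead on the recorded bits $z$ and digits $u$. If $V$ accepts, it idles in $q_{out}$. Every move of this phase is available with every cut $(10B,j)$.

A run that chooses $u$ has its interval inside $J_u$. Varying the cuts of its second phase produces intervals that tile $J_u$.

Let $\mathcal L$ be a language in $\Sigma_2^p$ or in $\mathrm{NEXP}^{\mathrm{NP}}$. By the usual quantifier characterizations, there are a length $\lambda>|z|$, respectively polynomial or exponential in $|z|$, and a machine $V$ with running time polynomial in $\lambda$, such that
$$z\in\mathcal L\iff V\text{ does not accept }(z,u)\text{ for some }u\text{ of length }\lambda.$$
We may assume that $V$ rejects words $u$ of other lengths. After padding, we may also assume that it accepts all words of length $\lambda$ that do not begin with $e$ nines, where $10^{-e}\le\varepsilon$. For every $M$ above some polynomial in $\lambda$ we obtain:

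$(*)$ *The intervals of the accepting runs of $\mathcal M_V$ on $z\#^M$ have length at most $10^{-\lambda}$. If $z\notin\mathcal L$, they cover $(0,1]$. If $z\in\mathcal L$, they all miss some cell of length $10^{-\lambda}$ inside $(1-\varepsilon,1]$.*

**Approximate runs.** A stack $\gamma=g_1g_2\cdots$, written top first, has value $val(\gamma)=\sum_i g_iB^{-i}\in[0,1)$. We represent a stage of a run by a vector $v=(c,s,t,x,y)\in[0,1]^5$. An instruction relates consecutive vectors $v,v'$ by
$$Bc=q,\qquad Bc'=q',\qquad kx=j+x',\qquad ky=j+y'.$$
For the first stack it adds $Bs'=s+g$, $s'=Bs-g$ or $s'=s$, according to whether it pushes $g$, pops $g$ or skips. The second stack uses $t$ in the same way.

The *residual* of a system of equations is the largest absolute difference between the two sides of one of them. We use the following residuals:

- $\rho_\sigma(v,v')$ is the least residual of an instruction that reads $\sigma$;
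- $\rho_{in}(v)$ is the residual of $Bc=q_{in}$, $s=0$, $t=0$;
- $\rho_{out}(v)$ is the residual of $Bc=q_{out}$, $x=0$, $y=1$.

Distances between vectors are taken in the maximum norm. The function $\rho_\sigma$ is $(10B+1)$-Lipschitz, and it is $B$-Lipschitz in $v'$ alone.

Every accepting run has *exact vectors* $v_0,\dots,v_N$, on which all its residuals vanish. Take $c_i,s_i,t_i$ from its configurations, and compute $x_i,y_i$ backwards from $x_N=0$ and $y_N=1$. Then $(x_0,y_0]$ is the interval of the run, and all entries have $O(N)$ decimal digits. The next lemma is a converse that tolerates growing errors.

**Lemma 1** *Let $\eta>0$, and let $v_0,\dots,v_N\in[0,1]^5$ satisfy $\rho_{\sigma_i}(v_{i-1},v_i)\le3^i\eta$ for $1\le i\le N$.*

*(a) We have $y_0-x_0\le10^{-N}+\eta$.*

*(b) Suppose also that $\rho_{in}(v_0)\le\eta$, $\rho_{out}(v_N)\le3^N\eta$ and $y_0-x_0\ge12\eta$. Then some accepting run on $\sigma_1\cdots\sigma_N$ has an interval $(\ell,\ell+w]$ with $|x_0-\ell|\le\eta$ and $|y_0-\ell-w|\le\eta$. In particular, $w\ge10\eta$.*

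*Proof.* For each $i$ choose an instruction attaining the least residual, and define $w_i$ and $\ell$ by (1). Since $w_i\le10^{-i}$,
$$|w_{i-1}x_{i-1}-j_iw_i-w_ix_i|\le 3^iw_i\eta\le0.3^i\eta.$$
Summing over $i$ gives
$$|x_0-\ell-w_Nx_N|\le\eta\sum_{i=1}^N0.3^i,$$
and the same holds for $y$. The sum is below $1/2$, which proves (a).

In (b), both $w_Nx_N$ and $w_N(1-y_N)$ are at most $0.3^N\eta$. As $0.3^N+\sum_{i=1}^N0.3^i\le1$, the stated estimates hold with $w=w_N$. It remains to show that the chosen instructions form an accepting run.

From $\eta\le w_N/10$ we see that all the residuals are at most $1/10$. At most one integer lies within $1/10$ of $Bc_i$. So consecutive instructions agree on their common state, and they lead from $q_{in}$ to $q_{out}$.

We show by induction that the first $i$ operations on the first stack can be executed and leave a stack $\gamma_i$ with $|s_i-val(\gamma_i)|\le\eta/w_i$. This holds for $i=0$. Let $h$ be the affine map $s\mapsto s'$ of the $i$-th operation. Its slope is at most $k_i/10$, so
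$$|s_i-h(val(\gamma_{i-1}))|\le3^i\eta+\frac{k_i}{10}\cdot\frac{\eta}{w_{i-1}}\le\frac{\eta}{w_i}\le\frac1{10}.$$
Suppose the operation pops a symbol that is not on top of $\gamma_{i-1}$. Since symbols are positive and even, $h(val(\gamma_{i-1}))$ is then at least $2$ or at most $-1$. This contradicts $s_i\in[0,1]$. So the operation can be executed, and $val(\gamma_i)=h(val(\gamma_{i-1}))$. The same argument applies to the second stack. ∎

**Concepts for residuals.** Let $g$ be piecewise linear with integer coefficients. By McNaughton's theorem [11], its truncation to $[0,1]$ is defined by a Łukasiewicz term. We write $[\![g(C_1,\dots,C_k)]\!]$ for that term applied to concepts. Every $g$ used below depends only on the machine and on $\varepsilon$, so these terms have constant size.

We write $m\cdot C$ for the $m$-fold disjunction of $C$. Bold letters denote tuples of concepts. The last two entries of a 5-tuple $\mathbf S$ are $S_x$ and $S_y$. For tuples $\mathbf C,\mathbf A$ of equal length, define
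$$\mathit{Link}_m(G,\mathbf C,\mathbf A)=m\cdot(\neg\exists R.G)\sqcup\bigsqcup_i\Big(\big(\neg C_i\sqcap\exists R.(G\sqcap A_i)\big)\sqcup\big(C_i\sqcap\exists R.(G\sqcap\neg A_i)\big)\Big).$$
This concept vanishes at $b$ if $R$ and $G$ are crisp, $b$ has exactly one successor $b'$ in $G$, and $\mathbf A(b')=\mathbf C(b)$.

**Lemma 2** *If $\mathit{Link}_m(G,\mathbf C,\mathbf A)(b)<\theta\le1$, then there is an element $b'$ such that $G(b')>0$, $\mathbf A(b')$ is within $2\theta$ of $\mathbf C(b)$, and $D(b')<(\exists R.D)(b)+\theta/m$ for every concept $D$.*

*Proof.* The first disjunct yields $b'$ with $R(b,b')\otimes G(b')>1-\theta/m$. This gives the first and third claims. It also gives $(\exists R.(G\sqcap A_i))(b)>A_i(b')-\theta$, and the left side is below $C_i(b)+\theta$. Hence $A_i(b')-C_i(b)<2\theta$. The disjunct containing $\neg A_i$ bounds the opposite difference. ∎

**The empty TBox.** Fix a cutting machine, a binary word $z$ and $m\ge1$. Take a concept name $F$ and 5-tuples of names $\mathbf M,\mathbf T,\mathbf Z^0,\dots,\mathbf Z^{|z|}$. Write $\mathbf S$ for $\mathbf Z^{|z|}$. The concept $P_h$ below measures the error in a computation of $2^h$ steps from $\mathbf S$ to $\mathbf T$, whose midpoint is $\mathbf M$:
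$$\begin{aligned}
P_0&=[\![\rho_\#(\mathbf S,\mathbf T)]\!],\\
P_{h+1}&=\mathit{Link}_m(F,\mathbf{SM},\mathbf{ST})\sqcup\mathit{Link}_m(\neg F,\mathbf{MT},\mathbf{ST})\sqcup\exists R.P_h,\\
P&=[\![\rho_{in}(\mathbf Z^0)]\!]\sqcup\bigsqcup_{i=1}^{|z|}[\![\rho_{z_i}(\mathbf Z^{i-1},\mathbf Z^i)]\!]\sqcup P_m\sqcup[\![\rho_{out}(\mathbf T)]\!].
\end{aligned}$$
Put $\kappa=70Bm$. The only assertion $\beta$ and the query $\alpha$ are
$$\beta=a{:}\ Z^0_y\sqcap\neg(6\kappa\cdot P),\qquad\alpha=a{:}\ Z^0_x\sqcup6\kappa\cdot P.$$
Since $P_h$ occurs once in $P_{h+1}$, they have $O(m^3+m|z|)$ symbols when written out.

**Lemma 3** *The interval of each accepting run on $z\#^{2^m}$ equals $(\alpha^{\mathcal I},\beta^{\mathcal I}]$ for some $\mathcal I$. Conversely, each nonempty interval $(\alpha^{\mathcal I},\beta^{\mathcal I}]$ lies inside the interval of such a run.*

*Proof.* Let $N=|z|+2^m$. Consider the complete binary tree of depth $m$. Its root is responsible for the segment $[|z|,N]$, and the children of a node are responsible for the two halves of its segment.

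Given a run, let $R$ be the crisp child relation and let $F$ hold exactly at left children. At each node, let $\mathbf S,\mathbf T$ be the exact vectors at the ends of its segment. At inner nodes, let $\mathbf M$ be the vector at the midpoint. Let $a$ be the root, with $\mathbf Z^i(a)=v_i$. Then $P(a)=0$, so $\alpha^{\mathcal I}=x_0$ and $\beta^{\mathcal I}=y_0$.

Conversely, suppose $\alpha^{\mathcal I}<\beta^{\mathcal I}$. Put $\pi=P(a)$, $v_i=\mathbf Z^i(a)$ for $i\le|z|$, and $v_N=\mathbf T(a)$. Since $\alpha^{\mathcal I}<1$ and $\beta^{\mathcal I}>0$, neither is truncated:
$$\alpha^{\mathcal I}=x_0+6\kappa\pi<y_0-6\kappa\pi=\beta^{\mathcal I}.$$
Take any $\theta>\pi$ with $12\kappa\theta\le y_0-x_0$. For $d\le m$ let $\theta_d=(1+1/m)^d\theta$, so that $\theta_d<3\theta<1$.

We assign an element $b$ to each node and define the missing vectors, from the root downwards. For a node of depth $d$ with segment $[i,i']$, we maintain that $P_{m-d}(b)<\theta_d$ and that $\mathbf S(b),\mathbf T(b)$ are within $6d\theta$ of $v_i,v_{i'}$. The root receives $a$. At an inner node, put $v_{(i+i')/2}=\mathbf M(b)$ and apply Lemma 2, with $\theta_d$, to the two links. The two elements it provides satisfy the invariant for the children.

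At the leaves we obtain
$$\rho_\#(v_i,v_{i+1})\le3\theta+(10B+1)\,6m\theta\le\kappa\theta.$$
The other residuals occurring in $P$ are below $\theta$. So Lemma 1(b) applies with $\eta=\kappa\theta$.

There are finitely many runs, so one of them serves for $\theta$ arbitrarily close to $\pi$. Its interval satisfies $\ell\le x_0+\kappa\pi\le\alpha^{\mathcal I}$ and $\beta^{\mathcal I}\le y_0-\kappa\pi\le\ell+w$. ∎

**Proposition 1** *Under Łukasiewicz logic, UBDB with acyclic TBoxes is $\mathrm{NEXP}^{\mathrm{NP}}$-complete. It is already hard to distinguish $ulb=0$ from $ulb>1-\varepsilon$ on pure inputs with an empty TBox, one assertion and one role.*

*Proof.* For $\mathcal L\in\mathrm{NEXP}^{\mathrm{NP}}$, take $\mathcal M_V$ and an $m$ polynomial in $|z|$ such that $(*)$ holds with $M=2^m$. By Lemma 3, the refuted degrees are the union of the intervals of the accepting runs. So $ulb=0$ if $z\notin\mathcal L$, and $ulb>1-\varepsilon$ otherwise. Membership is proved in Appendix A. ∎

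**Example 2** *Take the machine that moves on $\#$ from $q_{in}$ or $q_{out}$ to $q_{out}$, with any cut $(10,j)$, and let $z$ be empty. We get an input of size $O(m^3)$ with $ulb=0$. By Lemma 3, every interpretation has $\beta^{\mathcal I}-\alpha^{\mathcal I}\le10^{-2^m}$. So if degrees are limited to fewer than $2^m$ decimal digits, nothing is refuted and the answer becomes $1$.*

**A fixed TBox.** We now lay the computation along a path in the ABox. An asserted edge has degree at least $n$, so it may lose $1-n$ of each value that it transmits. To compensate, every individual stores an estimate $U$ of $n$.

Let $\Lambda\ge\max(100B,1/\varepsilon)$ be a power of ten, and put $\varphi(\nu)=1-(1-\nu)/\Lambda$. The inverse of $\varphi$ has integer coefficients. Take names $U,Q,H$ and 5-tuples of names $\mathbf A,\mathbf A'$. Define, componentwise, $\mathbf V=[\![5\mathbf A-2]\!]$ and $\mathbf V'=[\![5\mathbf A'-2]\!]$. For $\sigma\in\{0,1,\#\}$ let
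$$\begin{aligned}
\mathit{Leq}(C,C')&=[\![(\exists R.C)-C'-U+1]\!],\\
E_\sigma&=[\![\rho_\sigma(\mathbf V,\mathbf V')]\!]\sqcup\mathit{Leq}(U,U)\sqcup\bigsqcup_{j=1}^5\big(\mathit{Leq}(A_j,A_j')\sqcup\mathit{Leq}(\neg A_j,\neg A_j')\big),\\
E_{in}&=[\![\rho_{in}(\mathbf V)]\!]\sqcup[\![\,|\varphi^{-1}(Q)-V_x|\,]\!]\sqcup[\![\,|\varphi^{-1}(U)-V_y|\,]\!],\\
E_{out}&=[\![\rho_{out}(\mathbf V)]\!].
\end{aligned}$$
The TBox has five definitions, one for each $\tau\in\{in,0,1,\#,out\}$:
$$D_\tau=[\![\max\big(U-E_\tau,\ \min((\Lambda-1)H,\,1-H)\big)]\!].$$
The inner minimum is at most $1-1/\Lambda$, with equality at $H=1/\Lambda$.

The query is $a_0{:}Q$. For an input $\sigma_1\cdots\sigma_N$, the ABox consists of $a_0{:}D_{in}$, $a_N{:}D_{out}$ and
$$a_{i-1}{:}D_{\sigma_i},\qquad(a_{i-1},a_i){:}R\qquad(1\le i\le N).$$

**Lemma 4** *All degrees in $(0,1-1/\Lambda]$ are refuted. Moreover, for $\nu\in(0,1]$:*

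*(a) if $\nu$ lies in the interval of an accepting run, then $\varphi(\nu)$ is refuted;*

*(b) if $\varphi(\nu)$ is refuted, then $\nu$ is within $w/5$ of the interval of some accepting run, where $w$ is the length of that interval.*

*Proof.* For the first claim, take $H=1/\Lambda$, $Q=0$ and edges of degree $1$.

(a) Use the domain $\{a_0,\dots,a_N\}$ and the exact vectors of the run. Let $U=\varphi(y_0)$ and $Q=\varphi(x_0)$ everywhere. Give the path edges degree $\varphi(y_0)$, and all other pairs degree $0$. Put $\mathbf A(a_i)=(v_i+2)/5$ and $\mathbf A'(a_{i-1})=\mathbf A(a_i)$.

Let $C$ be one of $U,A_j,\neg A_j$. Then $C\ge2/5$ and $U\ge9/10$, so $(\exists R.C)(a_{i-1})=U+C(a_i)-1$ without truncation. Hence $E_\tau$ vanishes wherever $D_\tau$ is asserted. All assertions have degree at least $\varphi(y_0)$, while the query has degree $\varphi(x_0)$.

(b) Take a model refuting $n=\varphi(\nu)$, and put
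$$v_i=\mathbf V(a_i),\qquad\delta_i=U(a_i)-n,\qquad\delta=U(a_0)-Q(a_0)>\delta_0.$$
Since $n>1-1/\Lambda$, each assertion $a_i{:}D_\tau$ gives $0\le E_\tau(a_i)\le\delta_i<1$. So every bracketed disjunct of $E_\tau$ is at most $\delta_i$ before truncation.

For $i<N$, the asserted edge gives $(\exists R.C)(a_i)\ge n+C(a_{i+1})-1$. Each disjunct $\mathit{Leq}(C,C')$ therefore yields
$$C(a_{i+1})-C'(a_i)\le2\delta_i.$$
For $C=C'=U$ this says $\delta_{i+1}\le3\delta_i$, whence $\delta_i\le3^i\delta$. The other instances place $\mathbf A(a_{i+1})$ within $2\delta_i$ of $\mathbf A'(a_i)$. So $v_{i+1}$ is within $10\delta_i$ of $\mathbf V'(a_i)$. With $\eta=4B\delta$ we get
$$\rho_{\sigma_i}(v_{i-1},v_i)\le(1+10B)\,\delta_{i-1}\le3^i\eta.$$
Also $\rho_{in}(v_0)\le\eta$ and $\rho_{out}(v_N)\le3^N\eta$.

By $E_{in}$, the numbers $x_0$ and $y_0$ are within $\delta$ of $\varphi^{-1}(Q(a_0))$ and $\varphi^{-1}(U(a_0))$, respectively. Thus
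$$y_0-x_0\ge(\Lambda-2)\delta\ge12\eta\qquad\text{and}\qquad x_0-\delta<\nu\le y_0+\delta.$$
Lemma 1(b) provides an accepting run whose interval is within $\delta+\eta\le2\eta\le w/5$ of $\nu$. ∎

**Proposition 2** *Under Łukasiewicz logic, UBDB is in $\Sigma_2^p$ for every fixed acyclic TBox and query, on ABoxes of atomic assertions. For some fixed pure acyclic TBox and query, it is $\Sigma_2^p$-hard to distinguish $ulb=0$ from $ulb>1-\varepsilon$, even if the role assertions form a path. Hardness persists if degrees are limited to $p$ decimal digits, with $p$ given in unary.*

*Proof.* Apply the construction to $\mathcal M_V$ and $z\#^M$, for a $\Sigma_2^p$-complete $\mathcal L$ and a polynomial $M\ge\lambda$ satisfying $(*)$.

If $z\notin\mathcal L$, Lemma 4 refutes all of $(0,1]$. If $z\in\mathcal L$, let $\nu$ be the midpoint of a missed cell. Its distance from each interval of an accepting run is at least $10^{-\lambda}/2$, and these intervals have length at most $10^{-\lambda}$. By Lemma 4(b), the degree $\varphi(\nu)>1-\varepsilon$ is unrefuted.

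This degree, and all degrees in the refuting models built in Lemma 4, have $O(N)$ decimal digits. So the reduction also works with some $p=O(N)$. Membership is proved in Appendix A. ∎

For a fixed TBox and query, the tableau of [19] has polynomial size. By Proposition 2, polynomial time with a bMIP oracle cannot suffice for the uniform lower bound unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

**One recursive axiom.** Recursive axioms are excluded from the calculus of [19]. We now allow one. Take a name $G$ and 5-tuples of names $\mathbf S,\mathbf T$, and put
$$I=[\![\rho_{in}(\mathbf S)]\!],\qquad E=[\![\min\big(\rho_{out}(\mathbf S),\ \rho_\#(\mathbf S,\mathbf T)+\mathit{Link}_1(G,\mathbf T,\mathbf S)\big)]\!].$$
The TBox is $\{G\sqsubseteq G\sqcap\neg E\}$. It says that $E$ vanishes wherever $G$ is positive. The ABox is $\{a{:}G,\ a{:}S_y\sqcap\neg(6\cdot I)\}$, and the query is $a{:}S_x\sqcup6\cdot I$.

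**Lemma 5** *The refuted degrees are the union of the intervals of all accepting runs on words in $\#^*$.*

*Proof.* Given a run, take a crisp path $a=b_0,\dots,b_N$ with $G=1$, $\mathbf S(b_i)=v_i$ and $\mathbf T(b_{i-1})=v_i$. It satisfies the TBox and refutes every degree in the interval of the run.

Conversely, let a model refute $n$. Put $v_0=\mathbf S(a)$ and $\pi=I(a)$. Then $G(a)\ge n>0$ and $x_0+6\pi<n\le y_0-6\pi$. Take any $\eta>\pi$ with $12\eta\le y_0-x_0$.

Starting at $b_0=a$, we walk through elements where $G$ is positive, and write $v_i=\mathbf S(b_i)$. We stop if $\rho_{out}(v_i)=0$. Otherwise both $\rho_\#(\mathbf S,\mathbf T)$ and the link vanish at $b_i$. Lemma 2 with $\theta=\eta/(2B)$ then gives $b_{i+1}$ with $G(b_{i+1})>0$ and $\rho_\#(v_i,v_{i+1})\le\eta$.

After $N$ steps, Lemma 1(a) gives $10^{-N}\ge\frac{11}{12}(y_0-x_0)$. So the walk stops, and its length is bounded independently of $\eta$. Lemma 1(b) now yields one of finitely many accepting runs. One of them serves for $\eta$ arbitrarily close to $\pi$, and for that run
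$$\ell\le x_0+\pi<n\le y_0-\pi\le\ell+w.\qquad∎$$

We use two classical facts about computable trees $\Theta\subseteq\mathbb N^*$ [13]. Having an infinite path is a $\Sigma^1_1$-complete property. Moreover, some computable tree has infinite paths but no hyperarithmetical one.

**Proposition 3** *Under Łukasiewicz logic with real degrees, UBDB for pure inputs with general TBoxes is $\Sigma^1_1$-complete. It is already hard to distinguish $ulb=0$ from $ulb>1-\varepsilon$ with a single axiom $G\sqsubseteq C$. For some such input, $ulb$ is not a hyperarithmetical real.*

*Proof.* Let $\Theta$ be a nonempty computable tree, and let $10^{-e}\le\varepsilon$. Let $V$, with $z$ empty, accept those $u$ that are not a prefix of any sequence
$$9^e\,0^{t_1}1\,\cdots\,0^{t_k}1\,000\cdots\qquad\text{with }(t_1,\dots,t_k)\in\Theta.$$
By Lemma 5 for $\mathcal M_V$, the refuted degrees are the union of the cells $J_u$ of the accepted words.

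Each $n\in(0,1]$ has a unique decimal expansion with infinitely many nonzero digits, and $n\in J_u$ iff $u$ is a prefix of that expansion. So the positive unrefuted degrees are exactly the numbers
$$0.9^e\,0^{t_1}1\,0^{t_2}1\cdots$$
for which $t_1,t_2,\dots$ is an infinite path of $\Theta$. This proves hardness.

If $\Theta$ has an infinite path, then $ulb$ is positive and unrefuted, so its digits describe such a path. A tree with paths but no hyperarithmetical one gives the last claim. Membership is proved in Appendix A. ∎

**Other connectives.** With modifiers, Proposition 1 extends to a classification of all admissible connectives. The proof is in Appendix B.

**Proposition 4** *Fix admissible $\otimes$ and $\ominus$. Consider UBDB for fuzzy $\mathcal{ALC}(\mathbf D)$ with acyclic TBoxes, with modifiers and domain predicates given in the input. It is PSPACE-complete if $\otimes=\min$, and $\mathrm{NEXP}^{\mathrm{NP}}$-complete otherwise. In both cases it is already hard to distinguish $ulb=0$ from $ulb>1-\varepsilon$.*

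## 4 RELATED WORK

The uniform lower bound is due to Straccia [19], and we know of no later analysis of its complexity. With given weights, he proved PSPACE-completeness for Zadeh $\mathcal{ALC}$ [18]. Hájek [8] decided Łukasiewicz $\mathcal{ALC}$ without TBoxes through witnessed models, an idea that Appendix A follows. Satisfiability in that logic has a NEXP upper bound [10], reported as the best known in [6]. With general inclusions it is undecidable [1, 2]. The undecidability proofs also store words in truth degrees and pass them along roles. They rely on exact axioms, which are unavailable in Propositions 1 and 2.

Related consequence relations occur in propositional Łukasiewicz logic. Picado Muiño [12] varies the thresholds of premises and conclusion separately. Font, Gil, Torrens and Verdú [5] require every threshold to be preserved, and Esteva, Gispert and Godo [3] fix one. Our problem asks whether some positive threshold is preserved, which adds a quantifier alternation.

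The closest lower bound is that of Etessami, Papadimitriou, Rubinstein and Yannakakis [4, Proposition 2.1]. They show that the extreme fixed points of a polynomial-time monotone function of one variable are NP-hard to compute. We share their idea of making a point fixed when it encodes a witness. Sugishita and Carvalho likewise pack many choices into few variables, to prove hardness of bilevel programs [20, 21].

Our stack encoding is that of Siegelmann and Sontag [16], and the repeated halving of a computation is Savitch's [14]. To these we add the coupling of cuts and errors in Lemma 1, and its use with edges of the unknown degree $n$ in Lemma 4.

## 5 CONCLUSIONS AND OUTLOOK

Leaving the weights to the reasoner turns the minimization of [19] into a search for a greatest fixed point. With acyclic TBoxes and modifiers, that search is $\mathrm{NEXP}^{\mathrm{NP}}$-complete for every admissible t-norm except the minimum. Appendix A gives a correct method, which replaces the bMIP by a sentence of linear arithmetic with one quantifier alternation.

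We proved the lower bounds for fixed and for recursive TBoxes only under Łukasiewicz logic. A classification like Proposition 4 remains open in those two settings. Proposition 3 also needs real thresholds, and does not settle the recursive case with rational degrees only.

## A ON UPPER BOUNDS

**Acyclic TBoxes.** Let the connectives be admissible. As in [19], replace $A\sqsubseteq C$ by $A=C\sqcap A^*$ with $A^*$ fresh. This is sound because $x\otimes y$ ranges over $[0,x]$ as $y$ varies. Eliminate $\forall$ by duality, and treat defined names as abbreviations. Let $L$ be the number of existential restrictions occurring in $\mathcal K$ and $\alpha$. By acyclicity, $L$ also bounds the role depth.

A *forest model* has the named elements as roots, and a tree of depth and branching at most $L$ below each root. Only tree edges and edges between roots may have positive degree. Each element also has at most $L$ slots for concrete successors, each holding a value and a degree. If several slots of one role hold the same value, the largest degree counts.

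**Lemma 6** *For every model of $\mathcal T$, some forest model of $\mathcal T$ satisfies the same (in)equalities and gives the same degrees to $\alpha$ and to all assertions of $\mathcal A$.*

*Proof.* Fix $\theta>0$. Keep the named elements and the edges between them. Unravel to depth $L$: for each node and each $\exists R.C$, add a fresh copy of an element that attains the supremum within $\theta$. The new edge carries only the role $R$, with its original degree.

For a feature, add just one copy of its successor of positive degree, if there is one. Omit this copy if the node is a root and the successor is named. Fill the concrete slots of every node in the same way.

By induction on concepts and uniform continuity, a concept of role depth at most $L-d$ has nearly its original degree at a node of depth $d$. The error tends to $0$ with $\theta$.

There are finitely many shapes of forest models. For each shape, the atomic degrees and concrete values range over a compact set, and concept degrees depend continuously on them. A convergent subsequence for $\theta\to0$ gives the claim. ∎

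A forest model has at most $(L+1)^L$ elements per individual name. Introduce real variables for their role degrees, concrete values and subconcept degrees, and 0-1 variables for the assignment of names to roots. Then "$n$ is refuted" becomes an existential formula $\Phi(n)$ of linear arithmetic with rational coefficients. It can be built in exponential time, and in polynomial time for fixed $L$. We have
$$ulb(\mathcal K,\alpha)>r\iff\exists n\,\big(r<n\le1\wedge\neg\Phi(n)\big).$$
Sontag [17] proved that the truth of $\exists\forall$ sentences of linear real arithmetic is decidable in $\Sigma_2^p$. This gives membership in $\mathrm{NEXP}^{\mathrm{NP}}$, and in $\Sigma_2^p$ for fixed $L$.

The set defined by $\Phi$ is a finite union of intervals with rational endpoints, and each rational member has a rational witness. So $ulb$ is rational, and restricting all degrees to rationals leaves it unchanged.

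**General TBoxes.** Rational Pavelka predicate logic has an effective finitary calculus with the following property [7, Section 5.4]. For every theory, the infimum of a sentence $\alpha$ over its $[0,1]$-valued models is the supremum of the rationals $q$ for which $\bar q\to\alpha$ is provable.

For a pure input, translate $\langle\mathcal K,n\rangle$ into the theory consisting of $\mathcal T$ and all $\bar q\to\beta$ with $\beta\in\mathcal A$ and $q<n$. Then $n$ is unrefuted iff this theory proves $\bar q\to\alpha$ for every rational $q\in[0,n)$. This condition is arithmetical in $n$. Hence the existence of an unrefuted real $n>r$ is $\Sigma^1_1$.

## B OTHER T-NORMS

We prove Proposition 4.

**The case $\otimes\ne\min$.** Membership was shown in Appendix A. For hardness we use the structure theorem for continuous t-norms [9]. Let $(e_0,e_1)$ be a maximal interval on which $x\otimes x<x$. Its endpoints are rational, because $\otimes$ is piecewise linear. There is a continuous, strictly decreasing $g:[e_0,e_1]\to[0,\infty]$ with $g(e_1)=0$ and
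$$g(x\otimes y)=\min\big(g(e_0),\,g(x)+g(y)\big)\qquad(x,y\in[e_0,e_1]).$$
Moreover, $x\otimes y=y$ whenever $y\le e_1\le x$.

Choose an open triangle in $(e_0,e_1)^2$, with a vertex at $(e_1,e_1)$, on which $x\otimes y=ax+by+c>e_0$. On it $g(ax+by+c)=g(x)+g(y)$, so $a,b>0$. Applying $\partial_x\partial_y$ in the sense of distributions gives $g''=0$ on the image of the triangle. Hence $g$ is linear on $[e,e_1]$ for some rational $e\in(e_0,e_1)$.

Let the modifier $\mu$ be $(x-e)/(e_1-e)$, truncated to $[0,1]$. We claim that
$$\mu(x\otimes y)=\max(0,\mu(x)+\mu(y)-1).$$
If an argument is at most $e$, both sides vanish. If an argument is at least $e_1$, both sides equal $\mu$ of the other argument. For $x,y\in[e,e_1]$, linearity of $g$ gives $x\otimes y=x+y-e_1$ when this number is at least $e$, and $x\otimes y\le e$ otherwise. This proves the claim.

A second modifier, $\bar\mu(x)=e_1-(e_1-e)\mu(x)$, satisfies $\mu(\bar\mu(x))=1-\mu(x)$. Given a pure Łukasiewicz concept $C$, express it with $\sqcap,\neg,\exists$, and replace each $\neg$ by $\bar\mu$. Call the result $C^*$.

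Since $\mu$ preserves suprema, the degree of $\mu(C^*)$ in $\mathcal I$ is the Łukasiewicz degree of $C$ in $\mu\circ\mathcal I$. Since $\mu$ is onto, every interpretation has the form $\mu\circ\mathcal I$. Replacing $C$ by $\mu(C^*)$ in the assertion and query of Proposition 1 therefore preserves the refuted degrees.

**The case $\otimes=\min$.** Preprocess the input as in Appendix A, and let $L'$ bound its size. In a forest model, degrees are computed by $\min$, $\max$ and unary piecewise linear functions, the latter nested at most $L'$ deep.

We define sets $\mathcal F_i$ of affine functions of $n$. The set $\mathcal F_0$ contains the identity and the following constants: $0$, $1$, the endpoints of the concrete domain, and both coordinates of all breakpoints of the unary functions. To obtain $\mathcal F_{i+1}$, add to $\mathcal F_i$ all $g^{-1}\circ h$, where $h\in\mathcal F_i$ and $g$ is a nonconstant linear piece of a unary function. The members of $\mathcal F=\mathcal F_{L'}$ have coefficients of polynomial length.

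Suppose that $n$ and $n'$ order the members of $\mathcal F$ in the same way, including ties. Write $x\sim_ix'$ if $x-h(n)$ and $x'-h(n')$ have the same sign for all $h\in\mathcal F_i$. This relation is preserved by $\min$ and $\max$. Each unary function maps $\sim_{i+1}$-related arguments to $\sim_i$-related values, since such arguments lie on a common piece.

In a forest model refuting $n$, replace every atomic degree and concrete value by a $\sim_{L'}$-related one. Zero degrees stay zero. The old and new degrees of each assertion, and of the query, are $\sim_0$-related. So the new model refutes $n'$. This has two consequences.

First, whether $n$ is refuted can change only where two members of $\mathcal F$ cross. The largest unrefuted degree is therefore a crossing point, and has polynomial length.

Second, take $n'=n$ of polynomial length. Each replacement can be chosen as the midpoint of two values $h(n)$, possibly equal. Then all degrees in the model have polynomial length. Such a forest model can be guessed and checked depth first. It suffices to store the roots, the current branch and the children of the nodes on it.

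By Savitch's theorem [14], whether such an $n$ is refuted is decidable in PSPACE. Trying all $n\in(r,1]$ of polynomial length decides UBDB in PSPACE.

For hardness, take the assertion $a{:}C$ and the query $a{:}\bot$, where $C$ is a classical concept in negation normal form. If $C$ is classically satisfiable, then $ulb=0$. Conversely, suppose $C$ takes degree $1$ somewhere. Declare an atomic fact true iff its degree exceeds the fixed point of $\ominus$. By induction, every concept in negation normal form whose degree exceeds that point becomes true, so $C$ is classically satisfiable. Thus $ulb=1$ for unsatisfiable $C$. Classical $\mathcal{ALC}$ satisfiability is PSPACE-complete [15]. ∎
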